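\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathfrak{B}}

\begin{document}

\title[Dividends and reinsurance under a ruin constraint]
{A short proof of the Liang--Yao theorem on dividend and reinsurance
strategies under a ruin probability constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper treats an insurance company whose reserve has drift
$\mu u-au^2-\delta$ and volatility $\sigma u$ at retention ratio
$u\in[l,1]$, where $l>0$ and $\mu>2\max(a,\delta)$. Dividends may be
paid only above a level from which ruin by time $T$ has probability at
most $\varepsilon$. We give a short proof of the theorem of Liang and
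Yao which identifies the optimal level, return function and strategy.
One scalar autonomous differential equation solves the HJB equation for
all retention regimes at once. The ruin times for different dividend
levels are realized as occupation times of a single process, and this
yields every property of the ruin probability that is needed. No
parabolic equation, energy estimate, comparison theorem or change of
measure is used. The closed formulas of Liang and Yao are recovered
under the condition $2\delta<\mu l$, which those formulas require.

\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60H30, 60J60.

\medskip\noindent
{\bf Keywords:} Regular-singular control; Ruin probability; Dividend
barrier; Proportional reinsurance; Occupation time.
\end{abstract}
\maketitle

\section{Introduction}

We consider an insurance company which chooses its reinsurance and its
dividends so as to maximize the expected discounted dividends paid
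before ruin. The reinsurer charges a quadratic fee for departing from a
preferred retention ratio, so the drift is nonlinear in the control.
Guo, Liu and Zhou \cite{GLZ}(2004) solved this problem: it is optimal to
pay out whatever exceeds a barrier $b_0$.

The barrier $b_0$ may leave the company too exposed to early ruin.
Paulsen \cite{Pa}(2003) therefore allowed dividends only above a level
at which a finite-horizon ruin probability is acceptably small. For
related models see He, Hou and Liang \cite{HHL}(2008), Liang and Huang
\cite{LH}(2010), Bai, Hunting and Paulsen \cite{BHP}(2012) and, with a
level given in advance, Avanzi, Wong and Zhu \cite{AWZ}(2026). Liang and
Yao \cite[Theorem 3.1]{LY}(2010) treated the nonlinear model. Their
result is that the company keeps $b_0$ if it is safe enough, and
otherwise raises it to the unique level $b^*$ at which the constraint
holds with equality.

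Most of the work in \cite{LY} concerns the ruin probability $\psi(b)$ as
a function of the barrier. Its positivity and its decay are obtained
from two changes of measure, and its monotonicity from comparison
theorems and \cite{HHL}. Its continuity is approached through a
parabolic boundary value problem and a long $L^2$ energy estimate. The
companion paper \cite{LH} takes a similar route, and we know of no
shorter proof in the literature. The present proof rests instead on two
observations.

\smallskip\noindent
(1) The ruin time for the barrier $b$ has the law of the time spent
below $b$, before ruin, by the reserve with any higher barrier. All
barriers can thus be studied on one path. A single use of the strong
Markov property then gives both the continuity of $\psi$ and an
inequality $\psi(b+d)\le q(d)\psi(b)$ with $q(d)<1$. These two facts
determine $b^*$.

\smallskip\noindent
(2) Written in terms of $h/h'$, the HJB equation for $h$ is a scalar
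autonomous equation on the whole half-line. Its solution is increasing,
and the shape of the return function follows without pasting solutions
together or checking signs in explicit formulas.

\smallskip
The ingredients have a history. Observation (1) is the classical
construction of a reflected diffusion by erasing excursions; see It\^o
and McKean \cite{IM}(1965). We prove the case we need by a Feynman--Kac
martingale. Splitting the path at a lower barrier is taken from the
proof of \cite[Lemma 6.4]{LY}, where it serves for strict monotonicity
only. Observation (2) combines the Riccati substitution with the device
of solving a Bellman equation for the second derivative; see Krylov
\cite{Kr}(1980). On the interval where the retention ratio is interior,
our unknown is the function $\eta$ of \cite{LY}, who follow \cite{GLZ}.
The form $h(x)/h'(b)$ of the return function and the verification
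argument are standard; see Shreve, Lehoczky and Gaver \cite{SLG}(1984)
and \cite{Pa,LH}. Our contribution is the short proof assembled from
these ideas. It uses no result from the papers on dividends cited above.

Section 2 describes the model and Section 3 states the theorem. Section
4 analyses the ruin probability. Section 5 lists three lemmas on the HJB
equation, and Section 6 proves the theorem. The lemmas are proved in the
Appendix.

\section{Nonlinear Mathematical Model}

Let $W$ be a Brownian motion on a filtered probability space satisfying
the usual conditions. Fix $a,\sigma,c>0$, $\delta\ge0$ and $l\in(0,1]$,
and put $m(u)=\mu u-au^2-\delta$. We assume throughout that
\begin{equation}\label{ass}
\mu>2a,\qquad \mu>2\delta .
\end{equation}
The first inequality is the standing assumption of \cite{LY}. The second
follows from the condition $2\delta<\mu l$, which is used in the proof of
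\cite[Lemma 6.2]{LY} and is needed for the closed formulas there.

A strategy $\pi=(u,L)$ consists of adapted c\`adl\`ag processes, the
retention ratio $u_t\in[l,1]$ and the nondecreasing cumulative dividend
$L_t$, with $L_{0-}=0$. For an initial reserve $R_{0-}=x\ge0$, the
reserve and the ruin time are
\begin{equation}\label{model}
R_t=x+\int_0^t m(u_s)\,ds+\int_0^t\sigma u_s\,dW_s-L_t,
\qquad \tau_x^\pi=\inf\{t\ge0:R_t\le0\}.
\end{equation}
For $b\ge0$ let $\Pi_b$ be the class of strategies with
$\int_{[0,\infty)}I_{\{R_t<b\}}\,dL_t=0$, so that no payment leaves the
reserve below $b$. These classes decrease with $b$, and $\Pi_0$ is the
class of all admissible strategies. Set
\[
J(x,\pi)=\EE\int_{[0,\tau_x^\pi]}e^{-ct}\,dL_t,\qquad
V(x,b)=\sup_{\pi\in\Pi_b}J(x,\pi).
\]
Fix $T>0$ and $\varepsilon\in(0,1)$. Let $\BB$ be the set of levels $b$
for which one can choose $\pi_b\in\Pi_b$, for each initial reserve $x$,
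so that $J(x,\pi_b)=V(x,b)$ and $\PP[\tau_b^{\pi_b}\le T]\le\varepsilon$.
The problem is to find
\[
V(x)=\sup_{b\in\BB}V(x,b)
\]
and a strategy which attains it.

We use the following three textbook facts.

\smallskip\noindent
{\bf (F1)} (Tanaka \cite{Ta}(1979).) Let $U:\mathbb R\to[l,1]$ be
Lipschitz and let $b>0$. The system
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&dR_t=m(U(R_t))\,dt+\sigma U(R_t)\,dW_t-dL_t,\qquad R_{0-}=x,\\
&R_t\le b,\qquad \int_{[0,\infty)}I_{\{R_t<b\}}\,dL_t=0,
\end{aligned}\right.
\end{equation}
with $L$ as above, has a strong solution. It is pathwise unique, also up
to any stopping time, and $R$ is strong Markov. The second line forces
$L_0=(x-b)^+$ and excludes later jumps. Skorokhod's formula gives
$L_t=\max_{s\le t}(R_s+L_s-b)^+$.

\smallskip\noindent
{\bf (F2)} (Protter \cite[Section IV.7]{Pr}(2005).) It\^o's formula
holds for $C^1$ functions with locally Lipschitz derivative. By the
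occupation times formula and $u_t\ge l>0$, the process \eqref{model}
spends zero time at any given level.

\smallskip\noindent
{\bf (F3)} (Karatzas and Shreve \cite[Sections 2.8 and 3.5]{KS}(1991).)
If $Y$ is a Brownian motion with drift, $Y_0=0$ and $t,r>0$, then
$(Y_t,\max_{s\le t}Y_s)$ has a density and
$\PP[\max_{s\le t}|Y_s|<r]>0$.

\section{Main result}

We first define the functions which appear in the theorem. Put
$z_0=2\delta/\mu$ and
\begin{equation}\label{k}
k_u(y)=\frac{\mu y-2\mu u+2au^2}{\sigma^2u^2},\qquad
k(y)=\min_{u\in[l,1]}k_u(y).
\end{equation}
Let $z$ solve
\begin{equation}\label{ode}
z'=\frac{2c}{\mu}-(z-z_0)k(z),\qquad z(0)=z_0,
\end{equation}
and for $x\ge0$ set
\begin{equation}\label{Uh}
U(x)=\min\{1,\max\{l,z(x)\}\},\qquad
h(x)=\int_0^x\exp\Big(\int_0^y k(z(s))\,ds\Big)dy .
\end{equation}
Put $U(x)=U(0)$ for $x<0$. Lemma \ref{le1} below shows that $z$ exists on
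$[0,\infty)$, that $U$ is Lipschitz, and that $h''$ has exactly one zero
$b_0>0$. For $b\ge b_0$ define
\begin{equation}\label{g}
g(x,b)=\begin{cases}h(x)/h'(b),&0\le x\le b,\\
x-b+h(b)/h'(b),&x>b,\end{cases}
\qquad f(x)=g(x,b_0).
\end{equation}
When $2\delta<\mu l$, Lemmas \ref{le2} and \ref{le3} identify $f$, $g$
and $U$ with the functions $f$, $g$ and $U_b^*$ of \cite{LY}.

Let $\pi_b^*=(U(R),L)\in\Pi_b$ be the strategy determined by
\eqref{sde}. Its reserve stays in $[0,b]$ until ruin. We write
\[
\tau_b=\tau_b^{\pi_b^*},\qquad \psi(b)=\PP[\tau_b\le T],
\]
and call $1-\psi(b)$ the solvency at the level $b$.

\begin{theorem}[Liang and Yao]\label{main}
Assume \eqref{ass}, and let $T>0$ and $\varepsilon\in(0,1)$.

\smallskip\noindent
{\rm(i)} If $\psi(b_0)\le\varepsilon$, then $b_0\in\BB$ and
$V(x)=f(x)=J(x,\pi_{b_0}^*)$ for all $x\ge0$. The solvency is at least
$1-\varepsilon$.

\smallskip\noindent
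{\rm(ii)} If $\psi(b_0)>\varepsilon$, then exactly one $b^*\ge b_0$
satisfies $\psi(b^*)=\varepsilon$. We have $\BB=[b^*,\infty)$ and
\[
V(x)=V(x,b^*)=g(x,b^*)=J(x,\pi_{b^*}^*),\qquad x\ge0 .
\]
The solvency equals $1-\varepsilon$.

\smallskip\noindent
{\rm(iii)} In case {\rm(ii)}, $g(x,b^*)/g(x,b_0)\le1$ for all $x>0$.

\smallskip\noindent
In both cases the strategy in $\bigcup_{b\in\BB}\Pi_b$ which attains
$V(x)$ is unique up to the ruin time.
\end{theorem}

\noindent{\bf Economic meaning of Theorem \ref{main}.}
(1) The retention rule $U$ depends on neither $\varepsilon$ nor $T$. The
company meets a stricter standard only by raising its dividend level.
(2) For $0<x\le b_0$, a binding constraint multiplies the value of the
company by $h'(b_0)/h'(b^*)$, a factor which does not depend on $x$.

\section{Analysis of risk on model (\ref{model})}

This section uses only two properties of $U$, both contained in Lemma
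\ref{le1}: it is a Lipschitz function with values in $[l,1]$, and it
equals $1$ on $[x_2,\infty)$ for some $x_2\in(0,b_0)$.

Let $X^N$ be the reserve in \eqref{sde} with barrier and initial value
both equal to $N$. Its ruin time is $\tau_N$. The time it spends below
$b$ before ruin is
\[
S_N(b)=\int_0^{\tau_N}I_{\{X^N_t\le b\}}\,dt .
\]

\begin{theorem}\label{occ}
For $0<b\le N$, the time $\tau_b$ is a.s.\ finite, and $S_N(b)$ has the
same law as $\tau_b$.
\end{theorem}

\begin{proof}
For $\lambda\ge0$ let $\varphi_\lambda$ solve the linear initial value
problem
\[
\tfrac12\sigma^2U^2\varphi''+m(U)\varphi'=\lambda\varphi
\quad\text{on }[0,b],\qquad \varphi(b)=1,\quad\varphi'(b)=0,
\]
and put $\varphi_\lambda=1$ on $(b,\infty)$. This function does not
depend on $N$. Let $\lambda>0$ and apply It\^o's formula (F2) to
\[
M_t=\exp\Big(-\lambda\int_0^{t\wedge\tau_N}I_{\{X_s^N\le b\}}\,ds\Big)
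\varphi_\lambda(X^N_{t\wedge\tau_N}).
\]
The $ds$ terms cancel, and the $dL$ term vanishes because
$\varphi_\lambda'(N)=0$. So $M$ is a bounded martingale with $M_0=1$.

First take $N=b$. Letting $t\to\infty$ gives
$\varphi_\lambda(0)\,\EE[e^{-\lambda\tau_b};\tau_b<\infty]=1$. As
$\lambda\downarrow0$ we have $\varphi_\lambda(0)\to\varphi_0(0)=1$.
Hence $\tau_b<\infty$ a.s., for every $b>0$.

For any $N\ge b$ we now know that $\tau_N<\infty$, so letting
$t\to\infty$ gives $\varphi_\lambda(0)\,\EE[e^{-\lambda S_N(b)}]=1$.
Thus $S_N(b)$ and $\tau_b$ have the same Laplace transform.
\end{proof}

\begin{theorem}\label{risk}
The function $\psi$ is continuous on $(x_2,\infty)$. For every $d>0$
there is $q(d)\in[0,1)$ such that
\begin{equation}\label{contr}
\psi(b+d)\le q(d)\,\psi(b)\qquad\text{for all }b\ge x_2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $b\ge x_2$ and $N=b+d$, and let $\theta<\tau_N$ be the first time
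$X^N$ hits $b$. Put $Y_t=m(1)t+\sigma W_t$. Up to time $\theta$ the
retention ratio is $1$, so Skorokhod's formula gives
\[
N-X_t^N=\max_{s\le t}Y_s-Y_t,\qquad t\le\theta .
\]
Thus $\theta$ is the first time the right side equals $d$, and its law
does not depend on $b$. By (F3), $\theta$ has no atoms and
\[
q(d):=\PP[\theta\le T]\le1-\PP\Big[\max_{s\le T}|Y_s|<d/2\Big]<1 .
\]

Both $S_N(b)$ and $\tau_N-\theta$ are functions of the path after
$\theta$, which starts at the fixed point $b$. By the strong Markov
property they are independent of $\theta$. Since $\theta\le\tau_N$ and
$S_N(b)\le\tau_N$, Theorem \ref{occ} yields
\[
\psi(N)\le\PP[\theta\le T]\;\PP[S_N(b)\le T]=q(d)\psi(b),
\]
which is \eqref{contr}. Moreover $\tau_N=\theta+(\tau_N-\theta)$ is a sum
of independent variables, one of them without atoms. So $\tau_N$ has no
atoms, for every $N>x_2$.

Finally let $b_n\to b>x_2$, and fix $N$ above $b$ and all the $b_n$. As
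$\tau_N<\infty$ and $X^N$ spends zero time at $b$, dominated convergence
gives $S_N(b_n)\to S_N(b)$ a.s. We have just shown that
$\PP[S_N(b)=T]=\PP[\tau_b=T]=0$. Therefore
\[
\psi(b_n)=\PP[S_N(b_n)\le T]\longrightarrow\PP[S_N(b)\le T]=\psi(b).
\qedhere
\]
\end{proof}

\section{Properties of the HJB equation}

The lemmas of this section involve only calculus, and are proved in the
Appendix. For $u\in[l,1]$ write
\[
\LL^u\varphi=\tfrac12\sigma^2u^2\varphi''+m(u)\varphi'-c\varphi .
\]

\begin{lemma}\label{le1}
Equation \eqref{ode} has a unique solution on $[0,\infty)$. It is
Lipschitz and $z'>0$. There are points $0<x_2<b_0$ such that $z(x_2)=1$,
$h''<0$ on $[0,b_0)$ and $h''>0$ on $(b_0,\infty)$. Moreover
\begin{equation}\label{ratio}
ch=(\tfrac12\mu z-\delta)\,h',
\end{equation}
and $\LL^uh(x)\le0$ for $x\ge0$, with equality if and only if $u=U(x)$.
\end{lemma}

\begin{lemma}\label{le2}
Let $b\ge b_0$ and $g=g(\cdot,b)$, with the convention $g''(b)=g''(b-)$.
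Then $\LL^ug(x)\le0$ for $x\ge0$, with equality if and only if $x\le b$
and $u=U(x)$. The function $f$ satisfies $f'>1$ on $[0,b_0)$, and it is
the unique $C^2$ solution of
\begin{equation}\label{hjb}
\max_{u\in[l,1]}\LL^uf=0\ \text{ on }[0,b_0],\qquad
f'=1\ \text{ on }[b_0,\infty),\qquad f(0)=0 .
\end{equation}
\end{lemma}

The last lemma plays no part in the proof of optimality. It translates
\eqref{Uh} and \eqref{g} into the formulas of \cite{LY}. Let
$\alpha_1>0>\beta_1$ and $\alpha_2>0>\beta_2$ be the roots of
$\frac12\sigma^2u^2r^2+m(u)r-c=0$ for $u=l$ and $u=1$ respectively. Let
$G>H\ge0$ be the roots of
\[
2a\mu r^2-(2c\sigma^2+\mu^2+4a\delta)r+2\mu\delta=0,
\]
and put
\[
Q(r)=(G-r)^{\frac{G}{G-H}}(r-H)^{-\frac{H}{G-H}},\qquad
v(r)=(\tfrac12\mu-\delta)r-c .
\]

\begin{lemma}\label{le3}
Suppose that $2\delta<\mu l$. Then $U=l$ on $[0,x_1]$, $U=\eta$ on
$[x_1,x_2]$ and $U=1$ on $[x_2,\infty)$, where
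\[
x_1=\frac1{\alpha_1-\beta_1}
\log\frac{c-\beta_1(\frac12\mu l-\delta)}{c-\alpha_1(\frac12\mu l-\delta)},
\qquad x_2=x_1+\frac{\sigma^2}{2a}\log\frac{Q(l)}{Q(1)},
\]
and $\eta$ is determined by $Q(\eta(x))=Q(l)e^{-2a(x-x_1)/\sigma^2}$.
For $b\ge b_0$,
\[
g(x,b)=\begin{cases}
A(e^{\alpha_1x}-e^{\beta_1x}),&0\le x\le x_1,\\[2pt]
(Be^{\alpha_2x_2}+Ce^{\beta_2x_2})
\exp\Big(-\displaystyle\int_x^{x_2}
\frac{c\,dy}{\frac12\mu\eta(y)-\delta}\Big),&x_1\le x\le x_2,\\[8pt]
Be^{\alpha_2x}+Ce^{\beta_2x},&x_2\le x\le b.
\end{cases}
\]
Here $A$ makes the first two expressions agree at $x_1$, and
\begin{gather*}
B=v(\beta_2)e^{\beta_2x_2}/D,\qquad C=-v(\alpha_2)e^{\alpha_2x_2}/D,\\
D=\alpha_2v(\beta_2)e^{\beta_2x_2+\alpha_2b}
-\beta_2v(\alpha_2)e^{\alpha_2x_2+\beta_2b}.
\end{gather*}
\end{lemma}

\section{Proof of Main Result}

We begin with the problem in which the level $b$ is fixed.

\begin{theorem}\label{ver}
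Let $x,b\ge0$ and $\bar b=\max(b,b_0)$. Then
$V(x,b)=g(x,\bar b)=J(x,\pi^*_{\bar b})$. Every strategy in $\Pi_b$
which attains this value agrees with $\pi^*_{\bar b}$ until ruin.
\end{theorem}

\begin{proof}
Write $g=g(\cdot,\bar b)$. Take $\pi=(u,L)\in\Pi_b$ and let
$\tau=\tau_x^\pi$. No payment takes the reserve below $0$, so $R\ge0$ on
$[0,\tau]$, and $R_\tau=0$ if $\tau<\infty$. Put
\[
\gamma_s=\int_0^1g'(R_s+r\Delta L_s)\,dr ,
\]
so that $g(R_{s-})-g(R_s)=\gamma_s\Delta L_s$ at a jump and
$\gamma_s=g'(R_s)$ elsewhere. By \eqref{g} and Lemma \ref{le2},
$g'\ge1$ on $[b,\infty)$. Hence $\gamma_s\ge1$ for $dL$-almost all $s$.
Since $g'$ is bounded, the stochastic integral in It\^o's formula (F2)
has mean zero, and
\begin{equation}\label{ito}
\begin{split}
g(x)={}&\EE\big[e^{-c(t\wedge\tau)}g(R_{t\wedge\tau})\big]
+\EE\int_{[0,t\wedge\tau]}e^{-cs}\gamma_s\,dL_s\\
&+\EE\int_0^{t\wedge\tau}e^{-cs}\big(-\LL^{u_s}g(R_s)\big)\,ds .
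\end{split}
\end{equation}
All three terms are nonnegative, the last by Lemma \ref{le2}. Letting
$t\to\infty$ gives $g(x)\ge J(x,\pi)$.

For $\pi=\pi^*_{\bar b}\in\Pi_b$ we have $\gamma_s=1$ $dL$-almost
everywhere, the last term vanishes, and the first is at most
$e^{-ct}g(\bar b)$. So $g(x)=J(x,\pi^*_{\bar b})$.

Conversely, suppose that $J(x,\pi)=g(x)$. Then \eqref{ito} forces
$\LL^{u_s}g(R_s)=0$ for almost all $s<\tau$, and $\gamma_s=1$
$dL$-almost everywhere on $[0,\tau]$. By Lemma \ref{le2} and right
continuity, the first condition gives $R_s\le\bar b$ and $u_s=U(R_s)$
for all $s<\tau$. Also $dL$ does not charge
$\{s\le\tau:R_s<\bar b\}$. For $b\ge b_0$ this is the definition of
$\Pi_b$, and for $b<b_0$ it holds because $\gamma_s>1$ when $R_s<b_0$.
Thus $(R,L)$ solves \eqref{sde} with barrier $\bar b$ up to $\tau$, and
pathwise uniqueness applies.
\end{proof}

The case $b=0$ shows that $b_0$ is the only optimal barrier of the
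unconstrained problem. It is therefore the level called $b_0$ in
\cite{LY}.

\begin{proof}[\bf Proof of Theorem \ref{main}]
Since the classes $\Pi_b$ decrease, $V(x,b)$ is nonincreasing in $b$.
By Theorem \ref{ver}, a level $b\ge b_0$ lies in $\BB$ if and only if
$\psi(b)\le\varepsilon$.

(i) Here $b_0\in\BB$. For every $b$ we have
$V(x,b)\le V(x,0)=V(x,b_0)$, so Theorem \ref{ver} gives
$V(x)=f(x)=J(x,\pi^*_{b_0})$.

(ii) By Theorem \ref{risk}, $\psi$ is continuous on $[b_0,\infty)$ and
$\psi(b_0+n)\le q(1)^n\to0$. Hence $\psi(b^*)=\varepsilon$ for some
$b^*>b_0$. As $\varepsilon>0$, inequality \eqref{contr} gives
$\psi>\varepsilon$ on $[b_0,b^*)$ and $\psi<\varepsilon$ on
$(b^*,\infty)$. So $b^*$ is unique.

If $b<b_0$, the optimal strategy in $\Pi_b$ is $\pi^*_{b_0}$. Started
from $b_0$, its reserve reaches $b$ no later than ruin, so the strong
Markov property gives
$\PP[\tau_b^{\pi^*_{b_0}}\le T]\ge\psi(b_0)>\varepsilon$. Thus
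$b\notin\BB$, and $\BB=[b^*,\infty)$. It follows that $V(x)=V(x,b^*)$,
which equals $g(x,b^*)=J(x,\pi^*_{b^*})$ by Theorem \ref{ver}.

(iii) For $x>0$ we have $0<g(x,b^*)=V(x,b^*)\le V(x,b_0)=g(x,b_0)$.

Uniqueness of the optimal strategy is Theorem \ref{ver} with $b=0$ in
case (i) and with $b=b^*$ in case (ii).
\end{proof}

In \cite[(3.3)]{LY} the set $\BB$ is written with $\pi_b^*$ in place of
$\pi_b$. By Theorem \ref{ver} this only removes the levels below $b_0$,
so Theorem \ref{main} also holds with that definition.

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{le1}]
We have $\partial_uk_u(y)=2\mu(u-y)/(\sigma^2u^3)$, so the minimum in
\eqref{k} is attained only at $u=\min\{1,\max\{l,y\}\}$. In particular
$k(1)=(2a-\mu)/\sigma^2<0$. Each $k_u$ is affine with slope between
$\mu/\sigma^2$ and $\mu/(\sigma l)^2$. Hence $k$ is Lipschitz and
increases strictly to $+\infty$.

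The function $F(y)=2c/\mu-(y-z_0)k(y)$ is therefore locally Lipschitz,
positive at $z_0$ and negative for large $y$. Let $z_\infty$ be its
first zero above $z_0$. The solution of $z'=F(z)$, $z(0)=z_0$, cannot
reach this equilibrium. So it exists for all $x\ge0$, has a positive
bounded derivative, and tends to $z_\infty$.

From $F(z_\infty)=0$ we get $k(z_\infty)>0>k(1)$. With \eqref{ass} this
gives $z_0<1<z_\infty$. Thus $z$ passes through $1$ at a point $x_2>0$,
and the strictly increasing function $k(z(x))$ passes through $0$ at a
point $b_0>x_2$. Since $h'>0$ and $h''=k(z)h'$, the sign of $h''$ is as
stated.

Both sides of \eqref{ratio} vanish at $0$. By \eqref{ode} the right side
has derivative $\frac12\mu\,[z'+(z-z_0)k(z)]h'=ch'$. This proves
\eqref{ratio}. Substituting it into $\LL^uh$, we obtain
\[
\LL^uh=\tfrac12\sigma^2u^2h'\,\big[k(z)-k_u(z)\big]\le0,
\]
with equality exactly at the minimizer $u=U(x)$.
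\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{le2}]
On $[0,b]$ the first assertion is Lemma \ref{le1}. For $x>b$, using
$g'(b)=1$ and $g''(b)\ge0$, we have
\[
\LL^ug(x)=m(u)-cg(x)<m(u)-cg(b)\le\LL^ug(b)\le0 .
\]
As $h'$ decreases strictly on $[0,b_0]$, we have $f'>1$ on $[0,b_0)$. As
$h''(b_0)=0$, the function $f$ is $C^2$, and it solves \eqref{hjb}. Any
$C^2$ solution of \eqref{hjb} satisfies the Lipschitz equation
$f''=\min_u 2(cf-m(u)f')/(\sigma u)^2$ on $[0,b_0]$, with $f'(b_0)=1$
and $cf(b_0)=\max_um(u)$. Hence it is unique.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{le3}]
Now $z_0<l$, so $z(x_1)=l$ at a single point $x_1\in(0,x_2]$. Write
$g=g(\cdot,b)$. On $[0,b]$ it satisfies \eqref{ratio} and
$\LL^{U(x)}g(x)=0$.

On $[0,x_1]$ we have $\LL^lg=0$ and $g(0)=0$, so
$g=A(e^{\alpha_1x}-e^{\beta_1x})$. Evaluating \eqref{ratio} at $x_1$
gives the formula for $x_1$.

On $[x_1,x_2]$ put $\eta=z=U$. Then $k(\eta)=(2a-\mu/\eta)/\sigma^2$, and
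\eqref{ode} reads
\[
\eta'=\frac{2a}{\sigma^2}\,\frac{(G-\eta)(\eta-H)}{\eta}.
\]
Since $z'>0$, we have $H<\eta<G$. On $(H,G)$,
$(\log Q)'(r)=-r/[(G-r)(r-H)]<0$. So $Q$ is injective and
$\log Q(\eta(x))$ has derivative $-2a/\sigma^2$. This gives the formulas
for $\eta$ and $x_2$. Integrating \eqref{ratio} gives the middle
expression for $g$.

On $[x_2,b]$ we have $\LL^1g=0$, so $g=Be^{\alpha_2x}+Ce^{\beta_2x}$. At
$x_2$, identity \eqref{ratio} says that
$Bv(\alpha_2)e^{\alpha_2x_2}+Cv(\beta_2)e^{\beta_2x_2}=0$. As
$v(\beta_2)<0$, it follows that
$(B,C)=\kappa\big(v(\beta_2)e^{\beta_2x_2},-v(\alpha_2)e^{\alpha_2x_2}\big)$
for some $\kappa$. The condition $g'(b)=1$ is then $\kappa D=1$.
\end{proof}

\end{document}
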